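# Online Learning of Delayed Choices When the Assortment Does Not Wait

Claude

*Autonomous unpublished manuscript*

## Abstract

In the delayed multinomial logit (MNL) bandit, a customer who buys long after her visit is served from the assortment she saw, even if the seller has since replaced it. We ask what learning costs when a product can be sold only while it is on display. The answer is governed by the isoperimetric profile of the delay distribution on the integers. For $N$ products, capacity $K$, horizon $T$ and mean delay $\bar d\le\sqrt{NT}$, we give a regret bound in terms of this profile, attained without knowing the distribution. It is optimal up to logarithmic factors for every distribution that is not mostly concentrated on large atoms. For all log-concave delays with standard deviation $\sigma$, the minimax regret is
$$\tilde\Theta\Big(\sqrt{NT}+\min\Big\{N^{1/3}T^{2/3},\ (\sigma/K)^{1/4}\sqrt{NT},\ N\bar d/K\Big\}\Big).$$
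Long but predictable delays are therefore free. Exploiting this requires frequent changes of assortment, and every low-switching policy can be worse by a polynomial factor.

## 1 Introduction

A seller who learns customer preferences must keep changing what it displays, while its customers take time to decide. Bekci [2024] combined these two features. In his model, a customer sees at most $K$ products and either rejects them at once or reports her choice after a random delay. He showed that regret of order $\sqrt T$ remains attainable.

That model imposes the capacity at the visit, but not at the purchase. A seller who rotates products is credited with sales from all its earlier assortments. If the capacity is a shelf or a set of promotional slots, a returning customer may instead find her product gone. She then takes a substitute or leaves.

We ask how this affects the cost of learning. We keep the choice model, the delays and the feedback, and require only that a purchased product be on display when the customer returns.

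The obvious response is to switch rarely, but it can be far from optimal. Suppose that every customer takes exactly 1000 rounds to decide and that a product needs 100 exposures. If it is shown in 100 consecutive rounds, it is gone when any of these customers returns. If it is shown once every 1000 rounds, it is there for all but the last. In general, the seller needs sets of rounds that are nearly invariant under a shift by a random delay. Finding such sets is an isoperimetric problem.

**Contributions.** We give an algorithm whose regret is bounded through the isoperimetric profile of the unknown delay distribution. Under a mild condition on atoms, we prove a lower bound that matches it up to logarithms in all parameters. The lower bound covers policies that know the distribution and track individual pending customers. We evaluate the rate for all log-concave delays and separate it from the best rate of low-switching policies. We also show that making delays both longer and more variable can lower the regret polynomially.

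**Organization.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the algorithm and Section 5 the regret bounds. Sections 6 and 7 evaluate the bounds, and Section 8 concludes. Full proofs are in the appendices.

## 2 Related Work

Joulani et al. [2013] showed that delayed feedback adds to the regret of stochastic bandits. Lancewicki et al. [2021] expressed the added term through quantiles of the delay, and Schlisselberg et al. [2026] obtained an added term of order $\bar d$ for linear bandits. In these results, delay postpones information, and later actions cannot cancel a pending reward.

For MNL bandits, Agrawal et al. [2019] proved an $\tilde O(\sqrt{NT})$ upper bound and Chen and Wang [2018] a matching lower bound. Bekci [2024] introduced delays. His non-thresholded bound is $\tilde O(\sqrt{NT}+K\sqrt T+K\bar d)$, and he remarks that the shape of the delay distribution leaves the asymptotic rate unchanged. Without delays, Dong et al. [2020] achieved near-optimal regret with $O(N\log T)$ item switches.

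The closest work on payoffs that depend on earlier actions is Malik et al. [2023]. They study $N$-armed bandits whose losses depend on a weighted count of the last $m$ plays, when repeating one arm is optimal. They obtain regret $\tilde O(\sqrt{NT}+Nm)$, and the term $Nm$ is necessary in the worst case. For $K=1$, our payoff is a weighted count of this kind, with weights given by the delay distribution. We determine the rate distribution by distribution and for every capacity. Our added term is $\tilde O(N\bar d/K)$ and can be much smaller. We know of no earlier regret characterization through isoperimetry of the delay.

We use several classical ideas. Our schedules combine systematic sampling [Madow, 1949] with the random-priority rounding of Kleinberg and Tardos [2002]. Our exploration design follows Kiefer and Wolfowitz [1960]. Estimating boundaries from sampled delays is an abelian case of the idea in Alon and Roichman [1994]. The union bound over cuts is in the spirit of Karger [1999], and deriving isoperimetry from growth goes back to Coulhon and Saloff-Coste [1993].

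## 3 Problem Setup

Assume $2K\le N\le T$. Products have known rewards $r_i\in[0,1]$ and unknown attractions $v_i\in[0,1]$. Immediate rejection, denoted $0$, has attraction $1$. Browsing without buying, denoted $0d$, has unknown attraction $v_{0d}\in[0,1]$. Both have reward zero. An assortment is a set of at most $K$ products.

We use the random utility form of the MNL model. Customer $t$ has independent exponential *clocks* $\tau_{t,i}$ with rates $v_i$, and she prefers options with smaller clocks. She also has an independent delay $d_t\in\{0,1,\dots\}$ with distribution $f$ and mean $\bar d$. Customers are independent, and $d$ denotes a generic delay. There is no censoring threshold.

Round $t$ proceeds as follows.

1. The seller selects an assortment $S_t$.
2. Customer $t$ identifies her favorite option $a_t\in S_t\cup\{0,0d\}$. If $a_t=0$, she leaves and the seller sees this. Otherwise she *browses*.
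3. Every browsing customer $s$ with $s+d_s=t$ returns, and the seller learns $(s,a_s)$. She takes her favorite option in $(S_s\cap S_t)\cup\{0,0d\}$, and the seller observes it and collects its reward.

The intersection in step 3 is our change to the model of Bekci [2024]. We set $S_t=S_T$ for $t>T$.

Let $Q=\{y\in[0,1]^N:\sum_iy_i\le K\}$, and identify assortments with the vertices of $Q$. Define
$$W(y)=1+v_{0d}+\sum_iv_iy_i,\qquad R(y)=\frac{\sum_ir_iv_iy_i}{W(y)},\qquad \Delta(y)=R^*-R(y),$$
where $R^*=\max_QR$ is attained at an assortment. The regret $\mathrm{Reg}(T,\pi)$ of a policy $\pi$ is $TR^*$ minus its expected revenue from the $T$ customers.

Let $U_t$ be the value that $S_t\cap S_{t+d_t}$ would take if customer $t$ browsed. This set is independent of her clocks. She buys $i\in U_t$ exactly when $i$ is her favorite in $U_t\cup\{0,0d\}$. Hence
$$\mathrm{Reg}(T,\pi)=\sum_{t=1}^T\mathbb E\,\Delta(U_t).\tag{1}$$
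In particular, a seller who knows $v$ can do no better than display one optimal assortment throughout.

For a finite set $A\subset\mathbb Z$, define
$$\rho_A(k)=|\{t\in A:t+k\notin A\}|,\qquad \partial A=\mathbb E\,\rho_A(d),\qquad I(n)=\inf_{|A|=n}\partial A .$$
If a product is shown in the rounds $A$, then $\partial A$ is the expected number of its viewers whose return date falls outside $A$. The function $I$ is the *isoperimetric profile* of $f$.

**Lemma 3.1** *Let $A$ be finite and nonempty.*

1. *$\rho_A$ is even and subadditive.*
2. *Deleting the largest element of $A$ does not increase $\rho_A$. Hence $I$ is nondecreasing.*
3. *If $A$ contains an interval of $\ell$ integers, then $\rho_A(k)\ge\min\{k,\ell\}$ for $k\ge0$, with equality if $A$ is that interval.*
4. *Every set of at least $2|A|$ integers contains some $k$ with $\rho_A(k)\ge|A|/2$.*

Our regret rate is
$$\Phi=\sqrt{NT}+\max_{n\ge K}\ \min\Big\{T\sqrt{K/n},\ \frac NK\,I(n)\Big\}.$$
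The first term in the minimum is the cost of committing after $n$ exposures per product. The second is the revenue lost to missing products while making those exposures. Throughout, $c$ and $C$ are positive absolute constants.

## 4 Interleaved MNL Bandit (IMBA) Algorithm

The algorithm takes a number $D\ge\max\{1,\bar d\}$ and works in phases with a halving accuracy $\epsilon$. A phase uses the parameters
$$\iota=\lceil8\log T\rceil,\quad\delta=\frac{\min\{1,\epsilon\}}{4096},\quad n=\frac{K\iota}{\delta^2},\quad L=\frac{N\iota}{\delta^2},\quad\mu=\Big\lceil\frac D\delta\Big\rceil,\quad h=\frac\iota\delta .$$
It maintains upper bounds $\bar v_i$ for $i\in[N]\cup\{0d\}$. We write $\bar W,\bar R$ for $W,R$ evaluated at $\bar v$, and $\hat S$ for an assortment maximizing $\bar R$. The intended invariant is
$$v\le\bar v\le1,\qquad \bar W(y)-W(y)\le\tfrac18\max\{\epsilon,\Delta(y)\}\,W(y)\quad\text{for all }y\in Q.\tag{2}$$

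We first decide how often to show each product. Define the polytope
$$\mathcal X=\{y\in Q:\bar R(y)\ge\bar R(\hat S)-2\epsilon\}.$$
Let $b$ be a vertex of $\mathcal X$ minimizing $\bar W$, and put $B=\bar W(b)$. Let $x$ maximize $\sum_i\log x_i$ over $\{y\in\mathcal X:\bar W(y)\le2B\}$.

**Lemma 4.1** *The following hold.*

1. *Under (2), $\mathcal X$ contains every $y\in Q$ with $\Delta(y)\le\epsilon$, and $\Delta\le3\epsilon$ on $\mathcal X$.*
2. *Every $y\in\mathcal X$ satisfies $\sum_iy_i/x_i\le N\bar W(y)/B$.*
3. *One can construct $z^1,z^2\in Q$ and assortments $H_1,H_2$ such that $z^1+z^2=x+b$, $z^j=1$ on $H_j$, and $\bar W(H_j)\ge B/4$.*

The products in $H_j$ stay on display while the others rotate. This keeps enough attraction available to returning customers.

We next decide when to show each product. The following lemma turns one pattern $A$ into a schedule for all products.

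**Lemma 4.2** *Given $z\in Q$ and $A\subset\mathbb Z$ with $|A|=n=KL/N$, one can construct random assortments $S_1,\dots,S_L$, called a calendar, with these properties.*

1. *Product $i$ appears at least $\lfloor Lz_i\rfloor$ times, and $Lz_i$ times in expectation.*
2. *$\bar W(S_t)\le\bar W(z)+1$ for all $t$.*
3. *$\mathbb E\sum_{t+k\le L}f(k)\,|S_t\setminus S_{t+k}|\le3N\,\partial A$, where $t\ge1$ and $k\ge0$.*

The pattern is learned in a *survey*, which offers $\hat S$ for $L+\mu$ rounds. Let $s$ be the number of browsers among its first $L$ customers. Record their delays, replacing any delay above $\mu$ by zero. Let $\hat\partial A$ be the average of $\rho_A$ over these $s$ values.

Finally, we update the attractions from the two calendars of the phase. Let $Y_i$ count immediate rejections in the calendar rounds that offer $i$, where $0d$ is always offered. Let $Z_i$ count calendar customers with $a_t=i$ and $d_t\le\mu$. If $Y_i>h$, set
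$$\bar v_i\leftarrow\min\Big\{\bar v_i,\ (1+4\delta)\frac{Z_i+h}{Y_i-h}\Big\}.\tag{3}$$
This is a fixed-schedule version of the epoch estimator of Agrawal et al. [2019].

> **Algorithm 1** Interleaved MNL Bandit (IMBA)
>
> Initialize $\bar v=1$, and let $\epsilon$ be the least power of two that is at least $8(K+1)$. To *commit* is to offer $\hat S$ in all remaining rounds. Repeat until round $T$:
>
> 1. Compute $\hat S$. If $L>T$, commit.
> 2. Run the survey. If $s<\iota/\epsilon$, set $A=[n]$. Otherwise choose $A$ of size $n$ minimizing $\hat\partial A$, and commit if $\frac NK\hat\partial A>\epsilon T$.
> 3. Offer the calendars for $(z^1,A)$ and $(z^2,A)$.
> 4. Offer $\hat S$ for $\mu$ rounds, apply (3), and halve $\epsilon$.

**Lemma 4.3** *Suppose that (2) holds at the start of a phase. With conditional probability $1-O(T^{-6})$, the following hold for the steps that are completed.*

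1. *If $R^*>4\epsilon$, then $s\ge\iota/\epsilon$.*
2. *If $s\ge\iota/\epsilon$, then every finite $A\subset\mathbb Z$ satisfies*
$$\hat\partial A\le\tfrac32\partial A+6\epsilon|A|,\qquad\partial A\le2\hat\partial A+13\epsilon|A| .$$
3. *After the update, (2) holds with $\epsilon/2$.*

*Sketch of the proof.* By Parseval's identity, each $\rho_A$ is a nonnegative combination of the functions $k\mapsto\sin^2(\pi\theta k)$. Estimating this one-parameter family therefore estimates all boundaries together. The last claim follows from Bernstein's inequality and Lemma 4.1. Details are in Appendix A. $\square$

**Computational complexity.** Apart from the choice of $A$, a phase requires linear programming, one concave maximization and sorting. Choosing $A$ is a finite search, since gaps longer than $\mu+1$ can be shortened. We do not know how to perform this search in polynomial time in general.

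## 5 Regret Analysis

**Theorem 5.1** *For every $f$ with $\bar d\le D$ and every instance $(r,v)$,*
$$\mathrm{Reg}(T,\pi^{\mathrm{IMBA}})\le C\big(\Phi\log^{3/2}T+D\log T\big).$$
*In particular, the choice $D=\sqrt{NT}$ gives regret $O(\Phi\log^{3/2}T)$ simultaneously for all $f$ with $\bar d\le\sqrt{NT}$.*

*Sketch of the proof.* Replacing one near-optimal assortment by another costs a pending customer $O(1/K)$ per removed product, beyond the suboptimality of the two assortments. By Lemma 4.2, a phase therefore costs $O(\epsilon L+\frac NKI(n)+D)$. The algorithm commits when committing becomes cheaper than continuing. The full proof is in Appendix B. $\square$

Call $f$ *diffuse* if at least half of its mass lies on delays $k\ge1$ with $f(k)\le1/(256\log T)$. The other half is unrestricted.

**Theorem 5.2** *For every $f$ and every policy $\pi$, which may depend on $f$, some instance has $\mathrm{Reg}(T,\pi)\ge c\sqrt{NT}$. If $f$ is diffuse and $\bar d\le\sqrt{NT}$, some instance has*
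$$\mathrm{Reg}(T,\pi)\ge c\,\Phi/\log T .$$

*Sketch of the proof.* A policy either misses the best products or displays a constant fraction of all products at least $n$ times. The display set of each such product has boundary at least $I(n)$.

This does not yet imply lost sales, because a policy can adapt its displays to the customers who are actually pending. We encode a display set by the rounds in which it departs from a weighted majority of its own past. Each departure costs revenue, and there are too few sets with few departures to fit the realized delays. The full proof is in Appendix C. $\square$

**Remark 5.3** For diffuse $f$ with $\bar d\le\sqrt{NT}$, the minimax regret is thus $\tilde\Theta(\Phi)$, whether or not $f$ is known. We do not claim that $\Phi$ is tight for every distribution concentrated on a few atoms.

## 6 The Shape of the Delay: Variance and Switching

Let $\sigma$ be the standard deviation of $f$, and define
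$$\Psi=\min\Big\{N^{1/3}T^{2/3},\ (\sigma/K)^{1/4}\sqrt{NT},\ N\bar d/K\Big\}.$$
Recall that $f$ is log-concave if its support is an interval and $f(k)^2\ge f(k-1)f(k+1)$. Examples include constant, uniform, geometric, binomial and Poisson delays, and their shifts.

**Theorem 6.1** *Every $f$ satisfies $\Phi\le C(\sqrt{NT}+\Psi)$. If $f$ is log-concave and $\bar d\le\sqrt{NT}$, the minimax regret is $\tilde\Theta(\sqrt{NT}+\Psi)$.*

A policy that switches rarely cannot benefit from a small variance. Following Dong et al. [2020], count item switches by $\sum_{t<T}|S_t\triangle S_{t+1}|$.

**Theorem 6.2** *Let $f$ be diffuse, with $\bar d\le\sqrt{NT}$ and integer median $m_0$. Suppose that $\pi$ makes at most $\gamma N$ item switches in expectation on every instance, where $\gamma\ge1$. Then some instance has*
$$\mathrm{Reg}(T,\pi)\ge\frac c{\gamma\log T}\min\big\{N^{1/3}T^{2/3},\ Nm_0/K\big\}.$$

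Both proofs are in Appendix D.

## 7 Examples

The rates in this section are proved in Appendix D; we report no simulations. Take $K=1$ and $T=N^8$ with $N$ large. Put $q=\lfloor N^{9/4}\rfloor$ and $a=\lceil128\log T\rceil$. Every distribution below has mean of order $\sqrt{NT}=N^{9/2}$.

| | Delay distribution | Minimax regret, up to logarithms |
|---|---|---|
| (a) | Uniform on $\{q^2-2a+1,\dots,q^2\}$ | $N^{9/2}$ |
| (b) | Poisson with mean $q^2$ | $N^{81/16}$ |
| (c) | Geometric with mean $q^2$ | $N^{11/2}$ |
| (d) | Mass $\frac12$ uniform on $[a]$, and $\frac14$ on each of $q$ and $q^2$ | $N^{5}$ |
| (e) | Mass $\frac12$ uniform on $[a]$, and $\frac14$ on each of $q^2$ and $2q^2$ | $N^{9/2}$ |

If old assortments were honored, the bound of Bekci [2024] would be $\tilde O(N^{9/2})$ in every row. In rows (a) and (b), Theorem 6.2 shows that any policy with $\tilde O(N)$ item switches has regret $\tilde\Omega(N^{11/2})$. The delay in (e) is stochastically larger than that in (d) and has larger variance, yet its regret is polynomially smaller.

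## 8 Conclusion

When a delayed purchase needs the product to be on display, the cost of exploration is an isoperimetric quantity. We determined it up to logarithms for diffuse and for log-concave delays with mean at most $\sqrt{NT}$.

Several questions remain open. One is the exact rate for distributions with a few large atoms. Another is whether near-optimal patterns can be found efficiently. A third is the rate when a returning customer reveals only her purchase, and not the product she came back for.

## A Proofs of the Lemmas

**Proof of Lemma 3.1.** Part 1 follows from $\rho_A(k)=\frac12|A\triangle(A-k)|$.

For $k\ge1$, $\rho_A(k)$ counts the maximal arithmetic progressions of step $k$ in $A$. Deleting the largest element shortens or removes one of them, which gives part 2. Every residue class modulo $k$ that meets $A$ contains at least one such progression, and exactly one if $A$ is an interval. This gives part 3.

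Part 4 holds because the nonnegative numbers $|A|-\rho_A(k)$, $k\in\mathbb Z$, sum to $|A|^2$. $\square$

**Proof of Lemma 4.1.**

*Part 1.* With $y_{0d}=1$, we have
$$\bar R(y)-R(y)=\frac{\sum_{i\in[N]\cup\{0d\}}y_i(\bar v_i-v_i)(r_i-R(y))}{\bar W(y)}.$$
So (2) gives $|\bar R(y)-R(y)|\le\frac18\max\{\epsilon,\Delta(y)\}$, and hence $|\bar R(\hat S)-R^*|\le\epsilon/8$.

If $\Delta(y)\le\epsilon$, then $\bar R(y)\ge\bar R(\hat S)-10\epsilon/8$, so $y\in\mathcal X$. If $y\in\mathcal X$, then $\Delta(y)\le17\epsilon/8+\frac18\max\{\epsilon,\Delta(y)\}$, so $\Delta(y)\le3\epsilon$.

*Part 2.* For $y\in\mathcal X$, put $\lambda=B/\bar W(y)\le1$. The point $y'=\lambda y+(1-\lambda)b$ lies in $\mathcal X$ and has $\bar W(y')\le2B$, so it is feasible in the program defining $x$.

Since $\mathcal X$ contains strictly positive points near $\hat S$, this program has a strictly positive feasible point. Thus $x$ is strictly positive. First-order optimality gives $\sum_iy'_i/x_i\le N$, and $y'\ge\lambda y$ proves the claim.

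*Part 3.* The polytope $\mathcal X$ is a cube cut by two halfspaces, so $b$ has at most two fractional coordinates. Split $H=\{i:b_i=1\}$ greedily into sets $H_1,H_2$ whose $\bar v$-weights differ by at most $1$. Then
$$B\le1+\bar v_{0d}+2\sum_{i\in H_j}\bar v_i+3\le4\bar W(H_j).$$

Let $e_j=\sum_{i\in H_j}(1-x_i)$ and $c_j=e_{3-j}/(e_1+e_2)$, with $c_j=\frac12$ if $e_1+e_2=0$. Define $z^j$ to equal $1$ on $H_j$, to equal $x$ on $H_{3-j}$, and to equal $(1-c_j)b+c_jx$ outside $H$. Then $z^1+z^2=x+b$, and
$$\sum_iz^j_i=\sum_ib_i-e_{3-j}+c_j\Big(\sum_i(x_i-b_i)+e_1+e_2\Big)=(1-c_j)\sum_ib_i+c_j\sum_ix_i\le K.\qquad\square$$

**Proof of Lemma 4.2.** Sort the products by decreasing $\bar v_i$. Starting from zero, assign them consecutive intervals of lengths $z_i$, closed on the left and open on the right. For $u\in[0,1)$, let $S(u)$ consist of the products whose intervals contain one of $u,u+1,\dots,u+K-1$. Then $|S(u)|\le K$, and $\{u:i\in S(u)\}$ is a circular arc of length $z_i$.

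Put all translates of $A$ that meet $[L]$ in uniformly random order. Assign each round to the first translate containing it. This partitions $[L]$ into *cells*. List the rounds cell by cell, chronologically within each cell. The $j$th round in the list receives $S((j-1+\xi)/L)$, where $\xi$ is uniform on $[0,1)$.

Part 1 follows by counting equally spaced points in an arc.

For part 2, fix $j\ge1$. The $\bar v$-weight of the product at $u+j$ is at most the average weight over $[j-1,j)$, where uncovered points have weight zero. These averages sum to at most $\sum_i\bar v_iz_i$, and the product at $u$ has weight at most $1$.

For part 3, consider rounds $t$ and $t+k$. Exactly $n+\rho_A(k)$ translates contain at least one of them, and $n-\rho_A(k)$ contain both. They therefore lie in different cells with probability at most $2\rho_A(k)/n$. Such pairs contribute at most $2KL\,\partial A/n=2N\partial A$ in expectation.

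Now fix a product $i$. The right endpoint of its arc cuts the list at one place, and so splits at most one cell. If $t$ and $t+k$ share a cell and $i\in S_t\setminus S_{t+k}$, they lie on opposite sides of this cut. Let $A'$ be the translate defining that cell, and let $t_0$ be the cell's last round before the cut. Then $t\in A'$ and $t\le t_0<t+k$. By Lemma 3.1, these pairs have total weight at most
$$\partial\big(A'\cap(-\infty,t_0]\big)\le\partial A .$$
Summing over products adds $N\partial A$. $\square$

**Proof of Lemma 4.3.** Let $X$ be a sum of independent $[0,1]$-valued variables. Bernstein's inequality gives $|X-\mathbb EX|\le\sqrt{2\iota\,\mathbb EX}+2\iota/3$ with probability at least $1-2e^{-\iota}$. On this event,
$$|X-\mathbb EX|\le\eta\,\mathbb EX+\iota/\eta\qquad(0<\eta\le\tfrac12).\tag{4}$$
We apply (4) $O(T^2)$ times.

*Part 1.* A survey customer browses with probability at least $R(\hat S)\ge R^*-3\epsilon>\epsilon$. Hence $s\ge\epsilon L/2-2\iota\ge\iota/\epsilon$.

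*Part 2.* Given who browses, the recorded values are independent copies of $d'=d\,\mathbb I(d\le\mu)$. Since the survey is completed, $s,\mu\le T$. Let $\varphi(\theta)=\mathbb E\sin^2(\pi\theta d')$, and let $\hat\varphi$ be its empirical version.

Apply (4) with $\eta=\frac12$ at the points $\theta=j/T^2$ in $[0,1]$. Both functions are $\pi T$-Lipschitz, so each differs by at most $2/s$ from its value at the nearest grid point. Therefore
$$|\hat\varphi-\varphi|\le\varphi/2+3\iota/s\quad\text{on }[0,1].$$

Put $F_A(\theta)=|\sum_{t\in A}e^{2\pi\mathrm i\theta t}|^2$. Then
$$\int_0^1F_A=|A|,\qquad\rho_A(k)=2\int_0^1F_A(\theta)\sin^2(\pi\theta k)\,d\theta .$$
Writing $\partial'A=\mathbb E\rho_A(d')$ and integrating, we get $|\hat\partial A-\partial'A|\le\partial'A/2+6\epsilon|A|$. Markov's inequality gives $\mathbb P(d>\mu)\le\delta$, so $\partial'A\le\partial A\le\partial'A+\delta|A|$. Both claims follow.

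*Part 3.* Condition on the calendars. Let $m_i$ be the sum of $1/W(S_t)$ over the calendar rounds offering $i$. Then $\mathbb EY_i=m_i$ and $(1-\delta)v_im_i\le\mathbb EZ_i\le v_im_i$. Apply (4) to both counts with $\eta=\delta$, and let $u_i$ be the second entry of the minimum in (3). Whenever $Y_i>h$,
$$u_i\ge\frac{(1+4\delta)(1-\delta)^2}{1+\delta}\,v_i\ge v_i .$$
If $m_i\ge8h$, then $Y_i>h$ and
$$u_i\le(1+4\delta)\,\frac{(1+\delta)v_i+2h/m_i}{1-\delta-2h/m_i}\le v_i+14\delta v_i+\frac{12h}{m_i}.$$
Thus, for every value of $m_i$, the updated bound $\bar v_i^+$ satisfies
$$0\le\bar v_i^+-v_i\le\min\{1,\ 14\delta v_i+12h/m_i\}.$$

We have $\bar W(z^1)+\bar W(z^2)\le3B$, and both terms are at least $1$. By Lemma 4.2, every calendar assortment has $W(S_t)\le3B$, and product $i$ appears at least $Lx_i-2$ times. If $Lx_i\ge4$, then $m_i\ge Lx_i/(6B)$, and so
$$\bar v_i^+-v_i\le14\delta v_i+\frac{72hB}{Lx_i}.$$
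This bound is trivial if $Lx_i<4$. It also holds for $0d$, with $x_{0d}=1$.

Suppose $\Delta(y)\le\epsilon$. Then $y\in\mathcal X$. Using Lemma 4.1, the identity $hN/L=\delta$ and (2), we obtain
$$\bar W^+(y)-W(y)\le14\delta W(y)+\frac{72h(N+1)}L\bar W(y)\le158\,\delta\,(1+\epsilon/8)\,W(y)\le\frac\epsilon{16}W(y).$$
If $\Delta(y)>\epsilon$, the required inequality already held, and the update only decreases $\bar v$. $\square$

## B Proof of Theorem 5.1

Define the affine function
$$G(y)=W(y)\Delta(y)=(1+v_{0d})R^*-\sum_i(r_i-R^*)v_iy_i ,$$
and use the last expression for sets of any size.

**Lemma B.1** *Any two assortments satisfy $G(S\cap S')\le G(S)+G(S')+\frac2K|S\setminus S'|$.*

*Proof.* If $|Y|\le K$, then $G(Y)\ge0$. If $|Y|>K$, averaging this inequality over the $K$-element subsets of $Y$ gives
$$\sum_{i\in Y}(r_i-R^*)v_i\le\frac{|Y|}K(1+v_{0d})R^*,$$
so $G(Y)\ge-2(|Y|-K)/K$. Take $Y=S\cup S'$, which has size at most $K+|S\setminus S'|$. The claim follows from $G(S\cap S')+G(S\cup S')=G(S)+G(S')$. $\square$

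**Proof of Theorem 5.1.** The invariant (2) holds initially, and there are $O(\log T)$ phases. Failures of Lemma 4.3 therefore contribute $O(1)$ to the regret.

The policy consists of blocks: surveys, calendars, waiting periods and possibly a commitment. The assortments of each block are fixed when it starts. We bound each block's conditional expected regret at its start, given that no failure has yet occurred.

In any block, the expected number of return dates beyond its end is at most $\sum_{j\ge0}\mathbb P(d>j)=\bar d$. By (1), a block $S_1,\dots,S_\ell$ has regret at most
$$\bar d+\sum_{t+k\le\ell}f(k)\,\Delta(S_t\cap S_{t+k}).\tag{5}$$
The terms are nonnegative, so the bound also holds if the horizon cuts the block short.

Write $\epsilon'=\min\{1,\epsilon\}$. When $L\le T$,
$$\epsilon'L=4096\sqrt{N\iota L}\le C\sqrt\iota\,\Phi,\qquad\epsilon'\mu\le CD .$$
Since $\Delta(\hat S)\le3\epsilon'$, each survey and waiting period costs $O(\sqrt\iota\,\Phi+D)$. A commitment with $L>T$ has the same bound, because then $\epsilon'T\le4096\sqrt{N\iota T}$. If $R^*\le4\epsilon$, the calendars cost at most $8\epsilon'L$.

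It remains to treat commitments in step 2 and calendars with $R^*>4\epsilon$. In both cases $s\ge\iota/\epsilon$. In both cases also $\epsilon<1$; for commitments this follows from $\epsilon T<\frac NK\hat\partial A\le L\le T$. Consequently $\epsilon T=4096\sqrt\iota\,T\sqrt{K/n}$. By Lemma 4.3 and the choice of $A$,
$$\Gamma:=\min\Big\{\epsilon T,\frac NK\hat\partial A\Big\}\le\frac32\min\Big\{\epsilon T,\frac NKI(n)\Big\}+6\epsilon L\le C\sqrt\iota\,\Phi .$$
A commitment in step 2 costs at most $3\epsilon T=3\Gamma$.

If the calendars are offered, then $\Gamma=\frac NK\hat\partial A$. Since $\epsilon<1$, (2) gives $\bar W\le\frac98W$ on $Q$. Every intersection within calendar $j$ contains $H_j$, so its $W$-value is at least $\max\{1,B/5\}$. Lemma B.1 yields
$$\Delta(S_t\cap S_{t+k})\le\frac5B\big(G(S_t)+G(S_{t+k})\big)+\frac2K|S_t\setminus S_{t+k}| .$$
Insert this into (5) and apply Lemma 4.2. The two calendars cost at most
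$$2\bar d+\frac{10L}B\big(G(z^1)+G(z^2)\big)+\frac{12N}K\partial A .$$
Lemma 4.1 gives $G(z^1)+G(z^2)=G(x)+G(b)\le9\epsilon B$. Lemma 4.3 gives $\frac NK\partial A\le2\Gamma+13\epsilon L$.

Every phase therefore costs $O(\sqrt\iota\,\Phi+D)$. Summing over phases proves the theorem. $\square$

## C Proof of Theorem 5.2

Fix an integer $n$ with $K\le n\le KT/N$, so that $n\le T/2$. Put $\epsilon=\sqrt{K/(2n)}$.

We draw a random instance. Form $K$ disjoint groups of $p=\lfloor N/K\rfloor\ge2$ products. Each group has one fixed *reference* product and $p-1$ *candidates*. Independently in each group, with probability $\frac12$, a uniformly chosen candidate becomes a *star*. Products that are neither references nor stars are *ordinary*. Set $r_i=1$ and $v_{0d}=1$. Give ordinary products, references and stars the attractions
$$\frac1{3K},\qquad\frac{1+\epsilon}{3K},\qquad\frac{1+2\epsilon}{3K}.$$

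Let $\mathcal R$ be the policy's worst-case regret, and let $A_i=\{t\le T:i\in S_t\}$. Define $\zeta_t=\mathbb I(\tau_{t,0d}<\tau_{t,0})$. These are independent fair bits, and customer $t$ browses whenever $\zeta_t=1$. For $A\subset[T]$, let
$$M(A)=\sum_{t:\,t+d_t\le T}\zeta_t\,\mathbb I\big(1_A(t)\ne1_A(t+d_t)\big).$$

An assortment with total product attraction $V\le1$ earns $V/(2+V)$, a function with slope at least $2/9$. An optimal assortment takes all stars and fills the other slots with references. Hence, for assortments $U\subset S$,
$$\Delta(U)\ge\frac2{27K}\Big(K-|U|+\epsilon\,\#\{\text{ordinary products in }S\}+\epsilon\,\#\{\text{stars outside }S\}\Big).$$
Also $K-|U_t|\ge\frac12\zeta_t|S_t\triangle S_{t+d_t}|$. Averaging (1) over the instance gives
$$\mathcal R\ge\frac1{27K}\,\mathbb E\Big[\sum_iM(A_i)+2\epsilon\sum_{i\text{ ordinary}}|A_i|+2\epsilon\sum_{i\text{ star}}(T-|A_i|)\Big].\tag{6}$$

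**Lemma C.1** *At least one of the following holds.*

- *(a) The expected number of stars with $|A_i|<n$ is at least $K/8$.*
- *(b) The expected number of ordinary products with $|A_i|\ge n$ is at least $N/24$.*

*Proof.* Fix a candidate $j$ and the configuration of the other groups. Let $\mathbb P_0$ correspond to no star in its group, and $\mathbb P_j$ to $j$ being the star.

In each round, reveal the delay and all clocks except that of $j$. If $j\in S_t$, also reveal $\min\{\tau_{t,j},\tau_{t,0}\}$. These data determine everything that the seller observes. With $v=1/(3K)$, one display of $j$ contributes Kullback–Leibler divergence
$$\mathbb E\big[1-e^{-v\tau_{t,0}}\big]\,\big(2\epsilon-\log(1+2\epsilon)\big)\le\frac{2\epsilon^2}{3K}.$$
Other rounds contribute zero. Stop when $j$ is selected for the $n$th time, or at the horizon. By the chain rule, the stopped laws have divergence at most $1/3$. Pinsker's inequality gives
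$$\mathbb P_0(|A_j|\ge n)+\mathbb P_j(|A_j|<n)\ge\tfrac12 .$$

Let $E_a,E_b$ be the expectations in (a) and (b). Averaging over the other groups and summing over candidates gives $E_b+(p-1)E_a\ge K(p-1)/4$. The claim follows because $K(p-1)\ge N/3$. $\square$

**Lemma C.2** *If $f$ is diffuse, then every policy satisfies*
$$\sum_i\mathbb E\,\partial A_i\le C\log T\,\Big(\sum_i\mathbb E\,M(A_i)+N+K\bar d\Big).$$

*Proof.* Let $\alpha=1/(256\log T)$. Let $m$ be the least integer for which
$$\Lambda=\{1\le k\le m:f(k)\le\alpha\}$$
has mass at least $\frac14$. Diffuseness gives $\mathbb P(d\ge m)\ge\frac14$, and hence $m\le4\bar d$.

For $A\subset[T]$, predict $1_A(t)$ as follows. For $t\le m$, predict zero. For $t>m$, predict the $f$-weighted majority of the bits $1_A(t-k)$, $k\in\Lambda$, with ties resolved to zero. Let $\kappa(A)$ be the number of wrong predictions. The set of wrongly predicted rounds determines $A$ recursively, so
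$$\sum_{A\subset[T]}T^{-\kappa(A)}\le(1+1/T)^T\le e .$$

*Step 1: sets with few prediction errors cannot fit the delays.* Define
$$\partial_TA=\sum_{t\in A}\mathbb P(t+d\le T,\ t+d\notin A).$$
For fixed $A$, the variable $M(A)$ is a sum of independent Bernoulli variables, and its mean is at least $\partial_TA/2$. Thus $\mathbb Ee^{-M(A)}\le e^{-\partial_TA/4}$. Bounding the term for the random set $A_i$ by the sum over all sets, we get
$$\mathbb E\exp\big(\partial_TA_i/4-M(A_i)-\kappa(A_i)\log T\big)\le e .$$
Jensen's inequality gives
$$\tfrac14\mathbb E\,\partial_TA_i\le1+\mathbb EM(A_i)+\mathbb E\kappa(A_i)\log T.\tag{7}$$

*Step 2: prediction errors are costly.* Put $\chi_t=\zeta_t\mathbb I(d_t\ge m)$. For $t>m$ and $k\in\Lambda$, let $J_{t,k}=\mathbb I(1_{A_i}(t)\ne1_{A_i}(t-k))$.

The seller chooses $S_t$ before seeing the returns of round $t$. So, with all other randomness fixed, $J_{t,k}$ is the same for every value $d_{t-k}\ge k$. Since $k\le m$,
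$$\mathbb E\big[\zeta_{t-k}\mathbb I(d_{t-k}=k)J_{t,k}\big]\ge f(k)\,\mathbb E[\chi_{t-k}J_{t,k}].$$
Summing gives
$$\mathbb EM(A_i)\ge\mathbb E\sum_{m<t\le T}\ \sum_{k\in\Lambda}f(k)\chi_{t-k}J_{t,k}.\tag{8}$$

For $t>m$ and $\beta\in\{0,1\}$, define
$$y_{t,\beta}=\sum_{k\in\Lambda}f(k)\,\mathbb I(1_{A_i}(t-k)=\beta),\qquad Y_{t,\beta}=\sum_{k\in\Lambda}f(k)\,\chi_{t-k}\,\mathbb I(1_{A_i}(t-k)=\beta).$$
Each $\chi_s$ is independent of the instance, the policy's random seed and all earlier customers, which together determine $S_s$. Its mean is at least $\frac18$, so $\mathbb Ee^{-\lambda\chi_s}\le e^{-\lambda/16}$ for $\lambda\in[0,1]$. Since $f(k)\le\alpha$ on $\Lambda$, successive conditioning gives
$$\mathbb E\exp\big((y_{t,\beta}/16-Y_{t,\beta})/\alpha\big)\le1 .$$
Therefore
$$\mathbb P\big(y_{t,\beta}\ge\tfrac18,\ Y_{t,\beta}<\tfrac1{256}\big)\le e^{-1/(256\alpha)}=1/T .$$
The expected number of pairs $(t,\beta)$ for which this event occurs is at most $2$.

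If the prediction at $t>m$ is wrong, the predicted bit $\beta$ has $y_{t,\beta}\ge\frac18$, and the inner sum in (8) equals $Y_{t,\beta}$. Hence
$$\mathbb E\kappa(A_i)\le256\,\mathbb EM(A_i)+2+\mathbb E|A_i\cap[m]| .$$

Substitute this into (7) and sum over $i$. The proof ends with the bounds $\sum_i|A_i\cap[m]|\le4K\bar d$ and $\sum_i(\partial A_i-\partial_TA_i)\le K\bar d$. $\square$

**Proof of Theorem 5.2.** By (6), case (a) of Lemma C.1 gives $\mathcal R\ge cT\sqrt{K/n}$, and case (b) gives $\mathcal R\ge cN\sqrt{n/K}$. Taking $n=\lfloor KT/N\rfloor$ proves $\mathcal R\ge c\sqrt{NT}$.

Now let $f$ be diffuse with $\bar d\le\sqrt{NT}$. Then $N/K+\bar d\le C\mathcal R$, so (6) and Lemma C.2 give
$$\frac1K\sum_i\mathbb E\,\partial A_i\le C\,\mathcal R\log T.\tag{9}$$
In case (b), the left side is at least $NI(n)/(24K)$, because $I$ is nondecreasing. Thus, for all $K\le n\le KT/N$,
$$\mathcal R\ge\frac c{\log T}\min\Big\{T\sqrt{K/n},\ \frac NKI(n)\Big\}.$$
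Larger values of $n$ contribute at most $\sqrt{NT}$ to the maximum in $\Phi$. $\square$

## D Proofs for Sections 6 and 7

**Lemma D.1** *Suppose that each $k$ in the support of $f$ is written as a finite sum $k=\sum_jc_j(k)p_j$, with fixed integers $p_j$ and integer coefficients $c_j(k)$. If positive integers $\ell_j$ satisfy $\prod_j\ell_j\le n$, then*
$$I(n)\le2n\beta,\qquad\text{where }\beta=\sum_j\frac{\mathbb E|c_j(d)|}{\ell_j}.$$

*Proof.* Let $\phi$ be the distribution of $\sum_ju_jp_j$, where the $u_j$ are independent and uniform on $[\ell_j]$. Its support has at most $n$ points. Shifting each $u_j$ by $c_j(k)$ shows that $\phi$ is within total variation distance $\sum_j|c_j(k)|/\ell_j$ of its shift by $k$. Hence
$$\int_0^\infty\partial\{\phi>y\}\,dy=\mathbb E\sum_t\big(\phi(t)-\phi(t+d)\big)_+\le\beta=\beta\int_0^\infty|\{\phi>y\}|\,dy .$$
Some nonempty level set $A$ therefore has $\partial A\le\beta|A|$. A union of $\lceil n/|A|\rceil$ disjoint translates of $A$ has at least $n$ points and boundary at most $2n\beta$. Monotonicity of $I$ completes the proof. $\square$

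**Proof of Theorem 6.1.**

*Upper bound.* Intervals give $I(n)\le\min\{n,\bar d\}$.

Put $\sigma'=\max\{1,\sigma\}$, and let $m_0$ be an integer median, so that $\mathbb E|d-m_0|\le\sigma$. For $n\ge\sigma'$, apply Lemma D.1 with
$$(p_1,p_2)=(m_0,1),\qquad(c_1(k),c_2(k))=(1,\,k-m_0),\qquad(\ell_1,\ell_2)=\big(\lfloor\sqrt{n/\sigma'}\rfloor,\lfloor\sqrt{n\sigma'}\rfloor\big).$$
This gives $I(n)\le8\sqrt{\sigma'n}$, which is trivial for $n<\sigma'$.

Substitute these bounds into $\Phi$. The bound $I(n)\le n$, with $\min\{u,w\}\le u^{2/3}w^{1/3}$, gives $N^{1/3}T^{2/3}$. The bound $I(n)\le8\sqrt{\sigma'n}$, with $\min\{u,w\}\le\sqrt{uw}$, gives $C(\sigma'/K)^{1/4}\sqrt{NT}$. The bound $I(n)\le\bar d$ gives $N\bar d/K$. So $\Phi\le C(\sqrt{NT}+\Psi)$, and Theorem 5.1 bounds the regret.

*Lower bound.* If $\sigma<256\log T$, then $\Psi\le C\sqrt{NT}\log^{1/4}T$, and the first part of Theorem 5.2 suffices. Assume otherwise.

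Bobkov et al. [2022, Theorem 1.1] prove that every log-concave distribution on the integers satisfies $\max_kf(k)\le2/\sqrt{1+4\sigma^2}$. Thus $\max_kf(k)\le1/\sigma$, and $f$ is diffuse.

Let $|A|=n$, and define
$$\mathcal B=\{k:\rho_A(k)\le4\partial A,\ |k-\bar d|\le2\sigma\}.$$
By the inequalities of Markov and Chebyshev, $\mathcal B$ has mass at least $\frac12$. Hence $|\mathcal B|\ge\sigma/2$.

The $j$-fold sumset of $\mathcal B$ has at least $j(|\mathcal B|-1)\ge j\sigma/4$ elements, all within $2j\sigma$ of $j\bar d$. An integer belongs to at most $1+4J\sigma/\bar d$ of the sumsets with $1\le j\le J$. Their union therefore has size at least
$$\frac{\sigma J^2/8}{1+4J\sigma/\bar d}\ge\min\Big\{\frac{\sigma J^2}{16},\frac{J\bar d}{64}\Big\}.$$
For $J=\lceil\max\{\sqrt{32n/\sigma},128n/\bar d\}\rceil$, this is at least $2n$. By subadditivity, $\rho_A\le4J\partial A$ on the union. Part 4 of Lemma 3.1 gives $\partial A\ge n/(8J)$. Thus
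$$I(n)\ge c\min\{n,\sqrt{\sigma n},\bar d\}.$$

Take $n=\lceil KT^2/\Psi^2\rceil$, which is at least $K$ because $\Psi\le T$. Then $T\sqrt{K/n}\ge\Psi/\sqrt2$. Each of $Nn/K$, $N\sqrt{\sigma n}/K$ and $N\bar d/K$ is at least $\Psi$. Hence $\Phi\ge c(\sqrt{NT}+\Psi)$, and Theorem 5.2 applies. $\square$

**Proof of Theorem 6.2.** Use Appendix C with $n=\lfloor K(T/N)^{2/3}\rfloor$. In case (a) of Lemma C.1, the regret is at least $cN^{1/3}T^{2/3}$.

Consider case (b). The sets $A_i$ have at most $K+\gamma N\le2\gamma N$ maximal intervals in total, in expectation. So the expected number of products with more than $96\gamma$ intervals is at most $N/48$. In expectation, at least $N/48$ products therefore have an interval of length at least $n/(96\gamma)$. By Lemma 3.1, each of them satisfies
$$\partial A_i\ge\tfrac12\min\{m_0,\ n/(96\gamma)\}.$$
Inequality (9) proves the claim. $\square$

**The examples of Section 7.** For large $N$, all five means are at most $q^2\le\sqrt{NT}$. Rows (a)–(c) follow from Theorem 6.1.

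For (e), Lemma D.1 with generators $1,q^2$ and equal side lengths gives $I(n)\le Ca\sqrt n$. Hence $\Phi=\tilde O(\sqrt{NT})$, which matches the first bound of Theorem 5.2.

For (d), the generators $1,q,q^2$ give $I(n)\le Can^{2/3}$. Hence $\Phi=\tilde O(N^{3/7}T^{4/7})=\tilde O(N^5)$.

For the matching lower bound, let $|A|=n=N^6$. We have $\rho_A(q),\rho_A(q^2)\le4\partial A$. Averaging $\rho_A(1)\le\rho_A(k-1)+\rho_A(k)$ over $k\in[a]$ also gives $\rho_A(1)\le4\partial A$.

Put $J=\lceil(2n)^{1/3}\rceil\le q$. The $J^3\ge2n$ integers $j_0+j_1q+j_2q^2$ with $0\le j_i<J$ are distinct, and $\rho_A\le12J\partial A$ on them. Lemma 3.1 gives $I(N^6)\ge cN^4$, so $\Phi\ge cN^5$. The distribution is diffuse, and Theorem 5.2 applies. $\square$
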